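# Timed-Release Secret Sharing with Missed Time-Signals: The Exact Trade-off under Perfect Security

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the timed-release secret sharing scheme (TR-SS) of Watanabe and Shikata, $k$ out of $n$ participants recover a secret with the help of one particular time-signal. We ask what it costs to let any later time-signal replace a missed one. For one secret, $\tau$ periods and perfect security, we determine the whole region of share-sizes and time-signal sizes. The lower bounds hold for arbitrary schemes. A linear construction for long uniform secrets attains every rational point of the region with a secret-key of minimum size. We then make the trade-off explicit. If shares are at most $\sigma$ times the size of the secret, with $k$ and a rational $\sigma\ge1$ fixed, the optimal time-signal size is $\Theta(\tau^{1/\lfloor k(\sigma-1)+1\rfloor})$ times that of the secret, and we find the exact leading constant. As a by-product, we determine the optimal share-sizes of ordinary secret sharing on half graphs.

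## I. Introduction

A $(k,n)$-threshold scheme [1], [2] lets any $k$ of $n$ participants recover a secret and hides it from smaller sets. Timed-release cryptography [3], [4] keeps information hidden until a chosen moment. Building on [5], Watanabe and Shikata [6] combined the two with information-theoretic security. In their $(k,n)$-TR-SS, a server broadcasts a time-signal in each of $\tau$ periods, the dealer chooses a time $t$, and reconstruction needs $k$ shares and the signal of time $t$. They showed that shares and signals can both be as short as the secret.

In that model, all other signals are useless by definition. Participants who do not obtain the broadcast of time $t$ therefore lose the secret. One would prefer that they could tune in at any time $j\ge t$ and use the signal they hear then. We call this property *catch-up*, and we determine its cost.

**Missed Time-Signals.** Under computational assumptions the problem is well understood. Earlier signals can be derived from later ones [4], [7], [8], and time-specific encryption [9] handles intervals of time by means of a binary tree. Under perfect security, a short signal cannot determine all earlier ones, since each signal must carry fresh entropy. There are two obvious remedies: the server repeats all old signals, or the dealer shares the secret once for every later time. Each multiplies one of the sizes by $\tau$, while a binary tree multiplies both by $O(\log\tau)$. We know of no earlier treatment of catch-up in the information-theoretic model, and no lower bound for it beyond those of [6].

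**Our Contribution.** We consider one secret and perfect security, and we measure sizes by entropy in units of $H(S)$. All lower bounds allow nonlinear schemes and any distribution of the secret. The matching constructions are for rational sizes and suitably long uniform secrets over a large field.

First, we show that the possible sizes are described exactly by an explicit linear program (Theorems 1 and 2). Catch-up needs no additional secret-key. When all shares have size at most $\sigma$, the threshold enters only through
$$a=k(\sigma-1)+1 .$$

Secondly, we solve the program in three senses. Let $b$ be the largest size of a time-signal.

- For sizes averaged over time, the exact trade-off is given for every $\tau$ by optimal prefix codes with unequal letter costs (Theorem 3).
- Every scheme satisfies $\tau+1\le (a+b)^{a+b}/(a^ab^b)$. This condition becomes sufficient when the budgets $a$ and $b$ are each increased by 2 (Theorem 4).
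- For fixed $a$, with $h=\lfloor a\rfloor$ and $\tau\to\infty$, the optimal $b$ is asymptotic to
$$(h+1-a)\bigl((1-1/h)^{h-1}\,h!\,\tau\bigr)^{1/h}$$
(Theorem 5).

Thus the exponent falls in steps. For $k=10$, ideal shares force $b=\tau$, and shares that are 9% longer still force $b\sim\tau/10$. Shares that are 10% longer allow $b\sim\sqrt\tau$, and shares that are 20% longer allow $b\sim(8\tau/3)^{1/3}$.

Several ingredients are known. Our construction combines Shamir's scheme with Stinson's decomposition idea [10] and with information dispersal [11], which Krawczyk [12] used to shorten shares. Our linear program is a fractional hub labeling [13] of a directed path, and it resembles Golinsky's relaxation for search trees (see [14]). Its value for equal weights was found, in terms of fractional rectangle coverings, by Chistikov, Iván, Lubiw and Shallit [15]. Theorem 3 extends their result to unequal weights on the two sides, and its optimal trees are those of Varn's coding problem [16]. For systems of sets, the inequality in Theorem 4 is due to Tuza [17]. Our main new points are that these covering constraints bind *every* scheme, and the sharp worst-case asymptotics.

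**Applications.** With $k=n=1$, the results give the trade-off between ciphertexts and time-signals in one-time encryption to the future. They also determine the optimal share-sizes for the access structure of the half graph. For a family of rank-two weighted threshold structures on $2\tau$ participants, they give the optimal information ratio $\frac12\log\tau+O(1)$. The logarithmic upper bound of Morillo, Padró, Sáez and Villar [18] for rank two therefore has the right order.

**Organization of this paper.** Section II gives the model, the lower bounds and the matching construction. Section III derives the explicit trade-offs. Section IV treats half graphs, and Section V lists what remains open.

**Notation.** Logarithms are to base 2, and $0^0=1$. The set of participants is $\mathcal P=\{P_1,\dots,P_n\}$, and the set of times is $\mathcal T=\{1,\dots,\tau\}$. The random variables $S$, $SK$, $TI^{(j)}$ and $U_i^{(t)}$ denote the secret, the secret-key, the signal of time $j$, and the share of $P_i$ for specified time $t$. We write $U^{(t)}_{\mathcal A}$ for the shares of $\mathcal A\subseteq\mathcal P$, and $TI^{[m]}=(TI^{(1)},\dots,TI^{(m)})$, with $TI^{[0]}$ empty. All random variables have finite range, and $H(S)>0$.

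## II. $(k,n)$-Timed-Release Secret Sharing with Catch-up

### A. The Model and Security Definition

The entities are those of [6]: a trusted initializer $TA$, a dealer $D$, a time-server $TS$ and the participants. Only the last phase changes.

**Definition 1.** For $1\le k\le n$, a *$(k,n)$-TR-SS with catch-up* has four phases.

a) *Initialize.* $TA$ draws $SK$ independently of $S$ and gives it privately to $D$ and $TS$.

b) *Share.* $D$ chooses $t\in\mathcal T$. From $S$, $SK$, $t$ and fresh randomness, $D$ computes the shares and sends $U_i^{(t)}$ privately to $P_i$. The time $t$ is public.

c) *Extract.* At each time $j$, $TS$ broadcasts $TI^{(j)}$, a function of $SK$ and $j$.

d) *Reconstruct.* Any $k$ participants recover the secret from their shares and any one signal of a time $j\ge t$. That is, we require *correctness*:
$$H(S\mid U^{(t)}_{\mathcal A},TI^{(j)})=0\qquad(|\mathcal A|\ge k,\ t\le j\le\tau).$$

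**Definition 2.** The scheme is *secure* if, for every $t\in\mathcal T$,

(i) $H(S\mid U^{(t)}_{\mathcal F},TI^{[\tau]})=H(S)$ whenever $|\mathcal F|<k$, and

(ii) $H(S\mid U^{(t)}_{\mathcal P},TI^{[t-1]})=H(S)$.

Condition (i) is that of [6]. In condition (ii), [6] also gives the adversary the signals after time $t$, which catch-up rules out.

The answer will be expressed through the following object.

**Definition 3.** An *allocation* for $\tau$ periods consists of nonnegative reals $x_{t,m}$ $(1\le t\le m\le\tau)$ and $y_{m,j}$ $(1\le m\le j\le\tau)$ such that
$$\sum_{m=t}^{j}\min(x_{t,m},\,y_{m,j})\ge1\qquad(1\le t\le j\le\tau).\tag{1}$$
Its *loads* are $a_t=\sum_{m\ge t}x_{t,m}$ and $b_j=\sum_{m\le j}y_{m,j}$.

Informally, each time $m$ releases fresh key material. The shares for time $t$ use an amount $x_{t,m}$ of it, and the signal of time $j$ repeats an amount $y_{m,j}$.

Taking $j=t$ in (1) gives $x_{t,t}\ge1$ and $y_{t,t}\ge1$. Since the minimum is concave, a convex combination of allocations is an allocation. In fact (1) amounts to finitely many linear inequalities with integer coefficients, so the allocations form a rational polyhedron.

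### B. Lower Bounds

**Theorem 1.** *For every secure $(k,n)$-TR-SS with catch-up there is an allocation such that, for all $i$, $t$, $j$ and all sets $\mathcal A$ of $k$ participants,*

(i) $H(U_i^{(t)})\ge H(S)$,

(ii) $\sum_{P_i\in\mathcal A}H(U_i^{(t)})\ge(k-1+a_t)H(S)$,

(iii) $H(TI^{(j)})\ge b_jH(S)$,

(iv) $H(SK)\ge\tau H(S)$.

For each $t$, choose a set $\mathcal A_t$ of $k$ participants that minimizes the left side of (ii), and put $C_t=U^{(t)}_{\mathcal A_t}$. Define
$$x_{t,m}=\frac{I(C_t;TI^{(m)}\mid S,TI^{[m-1]})}{H(S)},\qquad y_{m,j}=\frac{I(TI^{(j)};TI^{(m)}\mid TI^{[m-1]})}{H(S)},\tag{2}$$
and let $a_t$ and $b_j$ be the corresponding sums. Three lemmas show that these numbers have the required properties.

**Lemma 1.** *Inequalities (i) and (ii) hold.*

*Proof.* Let $|\mathcal A|=k$ and $P_i\in\mathcal A$, and put $\mathcal B=\mathcal A\setminus\{P_i\}$. As in [6], correctness and Definition 2(i) give
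$$H(U_i^{(t)}\mid U^{(t)}_{\mathcal B},TI^{[\tau]})\ge I(S;U_i^{(t)}\mid U^{(t)}_{\mathcal B},TI^{[\tau]})=H(S).$$
This proves (i). By the chain rule it also gives $H(C_t\mid TI^{[\tau]})\ge kH(S)$, and so $H(C_t\mid S,TI^{[\tau]})\ge(k-1)H(S)$. Using the chain rule once more,
$$a_tH(S)\le I(C_t;TI^{[\tau]}\mid S)\le H(C_t)-(k-1)H(S).$$
Subadditivity gives (ii) for $\mathcal A_t$, and the choice of $\mathcal A_t$ gives it for every $\mathcal A$. ∎

**Lemma 2.** *$H(TI^{(j)})=b_jH(S)$ for every $j$.*

*Proof.* By the chain rule, $b_jH(S)=I(TI^{(j)};TI^{[j]})=H(TI^{(j)})$. ∎

**Lemma 3.** *The numbers (2) satisfy (1).*

*Proof.* Fix $t\le j$ and put
$$\phi(m)=I(C_t;TI^{(j)}\mid S,TI^{[m]}).$$
Clearly $\phi(j)=0$. Since $S$ is independent of $TI^{[\tau]}$,
$$\phi(t-1)=I(C_t,S;TI^{(j)}\mid TI^{[t-1]})\ge I(S;TI^{(j)}\mid C_t,TI^{[t-1]})=H(S),$$
where the last equality uses correctness and Definition 2(ii).

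Let $t\le m\le j$ and $W=(S,TI^{[m-1]})$. Adjoining $TI^{(m)}$ to either argument of $\phi(m-1)$ gives
$$\begin{aligned}
\phi(m-1)&\le I(C_t;TI^{(m)},TI^{(j)}\mid W)=x_{t,m}H(S)+\phi(m),\\
\phi(m-1)&\le I(TI^{(m)},C_t;TI^{(j)}\mid W)=y_{m,j}H(S)+\phi(m).
\end{aligned}$$
The second line again uses the independence of $S$ and $TI^{[\tau]}$. Hence $\phi(m-1)-\phi(m)\le\min(x_{t,m},y_{m,j})H(S)$. Summing over $m=t,\dots,j$ gives (1). ∎

*Proof of Theorem 1:* Lemmas 1–3 give an allocation satisfying (i)–(iii). For (iv),
$$H(SK)\ge H(TI^{[\tau]})=\sum_m y_{m,m}H(S)\ge\tau H(S).\qquad∎$$

### C. Direct Construction

Take an allocation with rational entries, and rational numbers $\sigma_{i,t}$ such that
$$\sigma_{i,t}\ge1,\qquad\sum_{P_i\in\mathcal A}\sigma_{i,t}\ge k-1+a_t\quad(|\mathcal A|=k).\tag{3}$$
Lowering every entry of the allocation that exceeds 1 to 1 preserves (1) and (3). We may therefore assume that all entries are at most 1, so that $x_{t,t}=y_{t,t}=1$.

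Let $N$ be a common denominator of all these numbers. Let $q$ be a prime power larger than $N\tau$ and than every $N\sum_i\sigma_{i,t}$. Fix distinct public elements $\omega_{m,l}\in\mathbb F_q$ for $m\in\mathcal T$ and $1\le l\le N$. The secret is $s\in\mathbb F_q^N$.

a) *Initialize.* The key consists of independent uniform vectors $r^{(1)},\dots,r^{(\tau)}\in\mathbb F_q^N$.

b) *Share.* For the specified time $t$, let $g$ be the polynomial of degree less than $N$ with $g(\omega_{t,l})=r^{(t)}_l$ for $1\le l\le N$. The dealer computes
$$\bar s=s+r^{(t)},\qquad w=\bigl(g(\omega_{m,l})+r^{(m)}_l\bigr)_{m>t,\ l\le Nx_{t,m}}.$$
The vector $w$ has $N(a_t-1)$ entries. The share of $P_i$ has two parts:

- a share of $\bar s$ under Shamir's $(k,n)$-scheme, applied to each coordinate with fresh randomness;
- $N(\sigma_{i,t}-1)$ values of the polynomial whose coefficient vector is $w$, at public points that are distinct across all participants.

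c) *Extract.* The signal of time $j$ is $\bigl(r^{(m)}_l\bigr)_{m\le j,\ l\le Ny_{m,j}}$.

d) *Reconstruct.* The participants interpolate $\bar s$ and $w$. From $w$ and the signal of time $j\ge t$, they obtain $g(\omega_{m,l})$ for $t\le m\le j$ and $l\le N\min(x_{t,m},y_{m,j})$. They interpolate $g$, compute $r^{(t)}$, and output $\bar s-r^{(t)}$.

**Theorem 2.** *This is a secure $(k,n)$-TR-SS with catch-up. If $S$ is uniform on $\mathbb F_q^N$, then*
$$H(U_i^{(t)})\le\sigma_{i,t}H(S),\qquad H(TI^{(j)})\le b_jH(S),\qquad H(SK)=\tau H(S).$$

*Proof.* By (3), any $k$ participants hold at least $N(a_t-1)$ values of the polynomial defined by $w$, so they recover $w$. By (1), they then obtain at least $N$ values of $g$. This proves correctness.

Fewer than $k$ Shamir shares are independent of $(S,SK)$. The vector $w$ and all signals are functions of $SK$. Hence fewer than $k$ shares, even together with $SK$, are independent of $S$. This gives Definition 2(i).

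Now condition on $S$ and $r^{(1)},\dots,r^{(t-1)}$. Then $\bar s$ is uniform. If we condition also on $r^{(t)}$, then $w$ is uniform, because each entry has its own pad $r_l^{(m)}$ with $m>t$. So $(\bar s,w)$ is independent of $(S,r^{(1)},\dots,r^{(t-1)})$. The shares depend only on $(\bar s,w)$ and fresh randomness, and $TI^{[t-1]}$ depends only on $r^{(1)},\dots,r^{(t-1)}$. This gives Definition 2(ii).

The size bounds follow by counting field elements. ∎

The size vectors allowed by Theorem 1 form a projection of a rational polyhedron, and each rational point of such a projection has a rational preimage. Theorem 2 therefore meets every rational budget that Theorem 1 allows, and it always meets (iv) with equality.

**Remark 1.** Suppose that correctness is required only for a set of pairs $(t,j)$ containing all pairs $(t,t)$, for example during a grace period of fixed length. Both proofs remain valid with (1) imposed on those pairs only. With the pairs $(t,t)$ alone, we recover the optimal sizes of [6].

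## III. Explicit Trade-offs

### A. Feasible Pairs and Main Statements

**Definition 4.** A pair $(a,b)$ is *feasible* for $\tau$ periods if some allocation has $a_t\le a$ and $b_j\le b$ for all $t$ and $j$.

Consider secure schemes whose shares have size at most $\sigma H(S)$ and whose signals have size at most $bH(S)$. By Section II, feasibility of $(k(\sigma-1)+1,\,b)$ is necessary for such a scheme to exist. For rational $\sigma$ and $b$ it is also sufficient, with a suitable uniform secret.

Let $\alpha,\beta>0$. The *cost* of a binary word is $\alpha$ times its number of zeros plus $\beta$ times its number of ones. Let $0=c_1\le c_2\le\cdots$ list the costs of all finite binary words with multiplicity, starting with the empty word.

**Theorem 3.** *For all $\tau\ge1$ and $\alpha,\beta>0$, the minimum of $\alpha\sum_ta_t+\beta\sum_jb_j$ over all allocations is*
$$V=(\alpha+\beta)\tau+\sum_{d=1}^{\tau}c_d .$$

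**Theorem 4.** *Let $a,b>0$. If $(a,b)$ is feasible for $\tau$ periods, then*
$$\tau+1\le\frac{(a+b)^{a+b}}{a^a\,b^b}.\tag{4}$$
*Conversely, if (4) holds, then $(a+2,b+2)$ is feasible.*

**Theorem 5.** *Fix a real $a\ge1$, and put $h=\lfloor a\rfloor$ and $\kappa_h=((1-1/h)^{h-1}h!)^{1/h}$. As $\tau\to\infty$, the least $b$ for which $(a,b)$ is feasible equals*
$$(1+o(1))\,(h+1-a)\,\kappa_h\,\tau^{1/h}.$$
*For $a=1$ it is exactly $\tau$. The same statements hold with the two coordinates exchanged.*

We prove the lower bounds first and then give the constructions. Both use the numbers $\ell_i(z)=\binom{z+i}{i}$, which satisfy $\ell_0(z)=1$ and
$$\ell_i(z)=\ell_{i-1}(z)+\ell_i(z-1)\qquad(i,z\ge1).$$

### B. Lower Bounds

Splitting the sum in (1) at any $e$ with $t\le e\le j$ gives
$$\sum_{t\le m<e}y_{m,j}+\sum_{e\le m\le j}x_{t,m}\ge1.\tag{5}$$

**Lemma 4.** *Every allocation satisfies $\alpha\sum_ta_t+\beta\sum_jb_j\ge V$.*

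*Proof.* Put $M(\theta)=1+|\{d:c_d\le\theta\}|$ for real $\theta$. Classifying nonempty words by their first letter gives
$$M(\theta)=M(\theta-\alpha)+M(\theta-\beta)\qquad(\theta\ge0).$$
For $d\ge1$, we have $M(\theta)>d$ exactly when $\theta\ge c_d$.

Put $X(d)=\sum_tx_{t,t+d}$ and $Y(d)=\sum_jy_{j-d,j}$, where the sums run over valid indices. Fix $\theta\ge0$. The number of intervals $[t,j]\subseteq\mathcal T$ with $M(\theta)$ elements is
$$\max(0,\tau+1-M(\theta))=|\{d\le\tau:c_d>\theta\}|.$$
Apply (5) to each of them with $e=t+M(\theta-\alpha)$. For $m<e$ we have $j-m\ge M(\theta-\beta)$, so summing gives
$$|\{d\le\tau:c_d>\theta\}|\le\sum_{M(\theta-\alpha)\le d<M(\theta)}X(d)+\sum_{M(\theta-\beta)\le d<M(\theta)}Y(d).$$
The value $d=0$ occurs in neither sum. A value $d\ge1$ occurs in the first sum exactly when $\theta\in[c_d,c_d+\alpha)$, and in the second exactly when $\theta\in[c_d,c_d+\beta)$. Integrating over $\theta\ge0$ yields
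$$\sum_{d=1}^\tau c_d\le\alpha\sum_{d\ge1}X(d)+\beta\sum_{d\ge1}Y(d).$$
Since $X(0)\ge\tau$ and $Y(0)\ge\tau$, the lemma follows. ∎

**Lemma 5.** *If $1\le a<2$ and $a_t\le a$ for all $t$, then $b_j\ge1+(2-a)(j-1)$. In particular, ideal shares force $H(TI^{(j)})\ge jH(S)$.*

*Proof.* For $t<j$, inequality (5) with $e=t+1$ gives $y_{t,j}\ge1-(a_t-x_{t,t})\ge2-a$. Also $y_{j,j}\ge1$. ∎

**Lemma 6.** *Fix $a\ge2$ and $h=\lfloor a\rfloor$. If $(a,b)$ is feasible, then $b\ge(1-o(1))(h+1-a)\kappa_h\tau^{1/h}$.*

*Proof.* Put $\gamma=1-1/h$, so that $\kappa_h=\gamma(h!/\gamma)^{1/h}$. We first eliminate $x$.

**Claim 1.** *If $z\ge1$ is an integer and $t+\ell_{h-1}(z)\le j\le\tau$, then*
$$h+1-a\le\sum_{i=1}^{h-1}\ \sum_{t\le m<t+\ell_{i-1}(z)}y_{m,\,t+\ell_i(z)-1}\ +\sum_{t\le m<t+\ell_{h-1}(z)}y_{m,j}.\tag{6}$$

*Proof.* Add the following $h+1$ inequalities:

- $x_{t,t}\ge1$;
- for each $1\le i\le h-1$, inequality (5) for the interval $[t,\,t+\ell_i(z)-1]$ with $e=t+\ell_{i-1}(z)$;
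- inequality (5) for $[t,j]$ with $e=t+\ell_{h-1}(z)$.

Each $x_{t,m}$ occurs at most once, so these terms total at most $a$. ∎

We now average (6) with suitable weights. Fix $0<\delta<1$ and put
$$\Delta=\tau^{1-1/(2h)},\qquad \mu_j=(\tau+1-j)^{-1/h},\qquad Z(t)=\bigl(h!\,(\tau-t)/\gamma\bigr)^{1/h}.$$
Call a pair of integers $(t,z)$ *admissible* if
$$1\le t\le(1-\delta)\tau,\qquad \tau^{1/h}/\log\tau\le z\le Z(t).$$
All estimates below are uniform for fixed $h$ and $\delta$, and $\tau$ is taken large. For admissible pairs we have $\ell_{h-1}(z)=O(\tau^\gamma)$, so $\ell_{h-1}(z)<\Delta$. Also
$$G_t:=\sum_{t+2\Delta\le j\le\tau}\mu_j=(1+o(1))(\tau-t)^\gamma/\gamma .$$
Multiply (6) by $\mu_t\mu_j/G_t$, and sum over all admissible $(t,z)$ and all $j$ with $t+2\Delta\le j\le\tau$.

Each $t\le(1-\delta)\tau$ has $(1+o(1))Z(t)$ admissible values of $z$, and $\mu_tZ(t)=(1+o(1))(h!/\gamma)^{1/h}$. So the left side of the sum is
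$$(1+o(1))(h+1-a)(1-\delta)\,(h!/\gamma)^{1/h}\,\tau.\tag{7}$$

We show next that each variable $y_{m,j'}$ has coefficient at most $(1+o(1))\mu_{j'}$ on the right side. In the double sum of (6), its distance $d=j'-m$ is less than $\Delta$. In the last sum, the distance is greater than $\Delta$. No variable occurs in both, so we treat the two separately.

*The double sum.* A term with index $i$ has $\ell_i(z-1)\le d<\ell_i(z)$. Hence $d$ lies between $\Omega(\tau^{i/h}/\log^i\tau)$ and $O(\tau^{i/h})$, and for large $\tau$ these ranges are disjoint for different $i$. Thus $d$ determines $i$ and then $z$, and $j'$ then determines $t$. After summation over $j$, the coefficient is $\mu_t$. This is at most $\mu_{j'}$ because $t\le j'$.

*The last sum.* The coefficient is at most $\mu_{j'}\sum\mu_t/G_t$, where the sum is over admissible pairs with $t\le m<t+\ell_{h-1}(z)$. For each such pair, $\tau-t=(1+o(1))(\tau-m)$. Therefore
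$$\frac{\mu_t}{G_t}=(1+o(1))\frac{\gamma}{\tau-m},\qquad z\le(1+o(1))Z(m).$$
Each $z$ allows at most $\ell_{h-1}(z)$ values of $t$. So the number of pairs is at most
$$\sum_{z\le(1+o(1))Z(m)}\ell_{h-1}(z)=(1+o(1))\frac{Z(m)^h}{h!}=(1+o(1))\frac{\tau-m}{\gamma}.$$
The coefficient is therefore at most $(1+o(1))\mu_{j'}$.

It follows that the right side is at most
$$(1+o(1))\sum_j\mu_jb_j\le(1+o(1))\,b\,\tau^\gamma/\gamma .$$
Comparison with (7) gives $b\ge(1-\delta-o(1))(h+1-a)\kappa_h\tau^{1/h}$. Since $\delta$ is arbitrary, Lemma 6 follows. ∎

### C. Construction

#### 1) Tree Construction

All trees below are rooted, and each internal node has a left and a right child.

**Lemma 7.** *A tree whose leaves are numbered $0,\dots,\tau$ from left to right gives an allocation in which $a_t$ is the number of left edges on the path to leaf $t-1$, and $b_j$ is the number of right edges on the path to leaf $j$.*

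*Proof.* Give the name $m$ to the lowest common ancestor of leaves $m-1$ and $m$. This numbers the internal nodes $1,\dots,\tau$. Put $x_{t,m}=1$ if leaf $t-1$ is in the left subtree of $m$, and $y_{m,j}=1$ if leaf $j$ is in the right subtree of $m$. All other entries are 0. For $t\le j$, the lowest common ancestor of leaves $t-1$ and $j$ lies in $[t,j]$ and contributes 1 to (1). ∎

The path to leaf $\tau$ has no left edge, and the path to leaf 0 has no right edge. Hence $\sum a_t$ and $\sum b_j$ count the left and the right edges over all root-to-leaf paths.

*Proof of Theorem 3:* Identify nodes with words, reading 0 as left and 1 as right. The $\tau$ cheapest words are closed under taking prefixes, so they are the internal nodes of a tree, which we call the *greedy tree*. Splitting a leaf of cost $c$ raises the total cost of the leaves by $c+\alpha+\beta$. The leaves of the greedy tree therefore have total cost $V$. By Lemma 7, the bound of Lemma 4 is attained. ∎

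We also need a second family of trees. Let $B(i,z)$ be a single leaf if $i=0$ or $z=0$. Otherwise let it have left subtree $B(i-1,z)$ and right subtree $B(i,z-1)$. It has $\ell_i(z)$ leaves, and each root-to-leaf path has at most $i$ left edges and at most $z$ right edges. The total number of right edges over all these paths is
$$i\binom{z+i}{i+1}=\frac{iz}{i+1}\,\ell_i(z).\tag{8}$$
This follows by induction, since
$$(i-1)\binom{z+i-1}{i}+i\binom{z+i-1}{i+1}+\binom{z+i-1}{i}=i\binom{z+i}{i+1}.$$

The trees $B(h,z)$ give the exponent in Theorem 5. For $h\ge2$ they do not give the constant.

#### 2) Asymptotically Optimal Construction

The improvement comes from averaging over shifts in time, which turns average loads into maximum loads.

**Lemma 8.** *Split $\mathcal T$ into nonempty consecutive intervals $I_1,\dots,I_R$. Suppose that for each $\rho$ there is an allocation for $p_\rho-1$ periods with $\sum a_t\le p_\rho\bar a_\rho$ and $\sum b_j\le p_\rho\bar b_\rho$. Then some allocation for $\tau$ periods satisfies, for every $\rho$ and every $t\in I_\rho$,*
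$$a_t\le1+\bar a_\rho,\qquad b_t\le\bar b_\rho+(\rho-1)+\sum_{\rho'\le\rho}\frac{|I_{\rho'}|}{p_{\rho'}}.$$

*Proof.* Choose a uniform residue $\xi_\rho$ modulo $p_\rho$, and give each $t\in I_\rho$ the label $(t-\xi_\rho)\bmod p_\rho$. Call a time a *cut* if its label is 0, or if it is the first time of some $I_\rho$ with $\rho\ge2$.

Each maximal run of times without a cut lies in one $I_\rho$ and has consecutive nonzero labels. On such a run, copy the entries of the $\rho$-th allocation according to the labels. For each cut $m$, put $y_{m,j}=1$ for all $j\ge m$, and put $x_{t,m}=1$ whenever $m$ is the first cut at or after $t$. All other entries are 0.

If $[t,j]$ contains a cut, its first cut contributes 1 to (1). Otherwise $[t,j]$ lies in one run, and (1) is inherited. So every choice of residues gives an allocation, and hence so does their expectation.

Each label is uniform. The copied entries therefore contribute at most $\bar a_\rho$ and $\bar b_\rho$ to the expected loads at $t\in I_\rho$. The cuts contribute at most 1 to $a_t$. They contribute the number of cuts up to time $t$ to $b_t$, and its expectation is at most $(\rho-1)+\sum_{\rho'\le\rho}|I_{\rho'}|/p_{\rho'}$. ∎

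*Proof of Theorem 4:* Let $E$ be the logarithm of the right side of (4). Call $\alpha,\beta>0$ *normalized* if $2^{-\alpha}+2^{-\beta}=1$. For normalized weights, Gibbs' inequality gives $\alpha a+\beta b\ge E$, with equality when $2^{-\alpha}=a/(a+b)$. Moreover, the leaf costs $\lambda_0,\dots,\lambda_\tau$ of the greedy tree satisfy $\sum_i2^{-\lambda_i}=1$.

Suppose that $(a,b)$ is feasible, and take the weights giving equality. By Theorem 3 and the inequality of arithmetic and geometric means,
$$\tau E\ge V=\sum_i\lambda_i\ge(\tau+1)\log(\tau+1).$$
This implies (4).

Conversely, assume (4) and take any normalized weights. Every leaf has cost at least $c_\tau$, so $c_\tau\le\log(\tau+1)\le E$. Hence
$$V\le\tau\bigl(\alpha(a+1)+\beta(b+1)\bigr).\tag{9}$$
The pairs that dominate $(\sum a_t,\sum b_j)$ for some allocation form a closed, convex, upward-closed subset of the positive quadrant. If $(\tau(a+1),\tau(b+1))$ were outside this set, a linear form with nonnegative coefficients would strictly separate it. We could increase both coefficients slightly and rescale them to be normalized, which would contradict Theorem 3 and (9).

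So some allocation has $\sum a_t\le\tau(a+1)$ and $\sum b_j\le\tau(b+1)$. Lemma 8 with $R=1$ and $p_1=\tau+1$ shows that $(a+2,b+2)$ is feasible. ∎

*Proof of Theorem 5:* Lemmas 5 and 6 give the lower bounds. For $a=1$, the tree $B(1,\tau)$ gives $b=\tau$.

Next let $a=h\ge2$ be an integer, and put
$$\gamma=1-\frac1h,\qquad R=\lceil\tau^{1/(h+1)}\rceil,\qquad K=\Bigl(\frac{h!\,\tau}{\gamma R}\Bigr)^{1/h}.$$
Split $\mathcal T$ into $R$ nonempty intervals of at most $\tau/R+1$ elements each. For $I_\rho$, put $\nu=R+1-\rho$ and $z=\lceil K\nu^{1/h}\rceil$, and use the tree $B(h-1,z)$. By Lemma 7 and (8), we may apply Lemma 8 with
$$\bar a_\rho=h-1,\qquad\bar b_\rho=\gamma z,\qquad p_\rho=\ell_{h-1}(z)\ge\frac{z^{h-1}}{(h-1)!}.$$
Since $\tau/R=\gamma K^h/h!$, we have $|I_\rho|/p_\rho\le(\gamma K/h)\nu^{-\gamma}+1$. Comparison with an integral gives
$$\sum_{\nu'=\nu}^R(\nu')^{-\gamma}\le1+h(R^{1/h}-\nu^{1/h}).$$
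Lemma 8 therefore yields $a_t\le h$ and
$$b_t\le\gamma K\nu^{1/h}+\gamma K(R^{1/h}-\nu^{1/h})+O(K+R)=\kappa_h\tau^{1/h}+O(\tau^{1/(h+1)}).$$

For general $a$, mix the allocations for the integers $h$ and $h+1$ with weights $h+1-a$ and $a-h$. The result has $a_t\le a$ and
$$b_j\le(h+1-a)\kappa_h\tau^{1/h}+O(\tau^{1/(h+1)}).$$

Finally, write $t^*=\tau+1-t$. The substitution $\tilde x_{t,m}=y_{m^*,t^*}$, $\tilde y_{m,j}=x_{j^*,m^*}$ preserves (1) and exchanges the two kinds of load. Thus $(a,b)$ is feasible exactly when $(b,a)$ is. ∎

**Remark 2.** Among linear schemes, secrets of several field elements are needed to reach the constant $\kappa_h$ for $a=h\ge2$. If the scheme is $\mathbb F_q$-linear and the secret is one uniform element of $\mathbb F_q$, the numbers (2) are integers. For $1\le t\le\tau+1$ put
$$A_t=\{m:x_{t,m}\ge1\},\qquad B_t=\{m:y_{m,t-1}\ge1\},$$
with $A_{\tau+1}=B_1=\emptyset$. Then $A_t\cap B_t=\emptyset$, and $A_t\cap B_{t'}\ne\emptyset$ for $t<t'$. The skew Bollobás theorem [19] states that, for integers $a$ and $b$, such a system with $|A_t|\le a$ and $|B_t|\le b$ has at most $\binom{a+b}{a}$ pairs. These schemes therefore need $b\ge(1-o(1))(h!\,\tau)^{1/h}$. For $a=2$ this is $\sqrt{2\tau}$, whereas the optimum is $\sqrt\tau$ asymptotically.

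## IV. Secret Sharing on Half Graphs

In a perfect scheme for a graph, the participants are the vertices. The two ends of any edge recover the secret, and independent sets learn nothing. The *information ratio* of a scheme is its largest share entropy divided by $H(S)$.

The *half graph* has vertices $v_1,\dots,v_\tau,v'_1,\dots,v'_\tau$ and edges $v_tv'_j$ for $t\le j$. Joining all the $v_t$ to each other gives a weighted threshold structure of rank two. Its threshold is $2^{\tau+1}$, and its weights are $2^{\tau+1}-2^t$ for $v_t$ and $2^j$ for $v'_j$.

**Theorem 6.** *For every perfect scheme for the half graph there is an allocation such that the shares of $v_t$ and $v'_j$ have entropy at least $a_tH(S)$ and $b_jH(S)$. Conversely, every rational allocation gives a scheme, for a suitable uniform secret, with shares of at most these sizes. The least total share entropy divided by $H(S)$ is*
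$$\sum_{d=1}^\tau\bigl(2+\lfloor\log d\rfloor\bigr).$$
*The optimal information ratio is $\frac12\log\tau+O(1)$, both for the half graph and for the weighted threshold structure above.*

*Proof.* In both graphs, the sets $\{v'_1,\dots,v'_\tau\}$ and $\{v_t,v'_1,\dots,v'_{t-1}\}$ are independent. Regard the share of $v'_j$ as $TI^{(j)}$, the tuple of these shares as $SK$, and the share of $v_t$ as $U_1^{(t)}$. This is a secure $(1,1)$-TR-SS with catch-up, so Theorem 1 gives the lower bounds.

For the converse, give $v'_j$ the signal of time $j$ from Section II-C. Let $f$ be the polynomial with coefficient vector $s$. Give $v_t$ the values $f(\omega_{m,l})+r_l^{(m)}$ for $m\ge t$ and $l\le Nx_{t,m}$. By (1), each edge obtains at least $N$ values of $f$ and recovers $s$.

An independent set of the half graph lies in $\{v_t:t\ge p\}\cup\{v'_j:j<p\}$ for some $p$. It sees pads only for $m<p$ and padded values only for $m\ge p$, so it learns nothing. For the weighted threshold structure with $\tau\ge2$, add an independent $(2,\tau)$-threshold sharing among the $v_t$. This costs each of them one more unit.

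The total size follows from Theorem 3 with $\alpha=\beta=1$, where $c_d=\lfloor\log d\rfloor$. The information ratios follow from Theorem 4 with $a=b$, where (4) reads $\tau+1\le4^a$. ∎

## V. Concluding Remarks

Timed release alone costs nothing in the sizes of shares and time-signals [6]. We have shown that, under perfect security, tolerating missed signals forces one of them to grow with $\tau$. For one secret, we described the region of sizes exactly and found the sharp asymptotics when either size is bounded.

Three questions remain open. The first is the corresponding region for the hybrid $(k_1,k_2,n)$-TR-SS of [6]. The second is how long the secret must be to approach the constant of Theorem 5. The third is whether the loads of every allocation dominate a convex combination of the loads of trees. Theorem 3 proves this for the two total loads only.

## References

[1] A. Shamir, "How to share a secret," *Commun. ACM*, vol. 22, 1979.

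[2] G. R. Blakley, "Safeguarding cryptographic keys," *AFIPS National Computer Conference*, 1979.

[3] T. C. May, "Timed-release crypto," manuscript, 1993.

[4] R. L. Rivest, A. Shamir and D. A. Wagner, "Time-lock puzzles and timed-release crypto," MIT technical report, 1996.

[5] Y. Watanabe, T. Seito and J. Shikata, "Information-theoretic timed-release security: key-agreement, encryption, and authentication codes," IACR ePrint 2012/460.

[6] Y. Watanabe and J. Shikata, "Timed-release secret sharing scheme with information theoretic security," arXiv:1401.5895, 2014. Journal version: *J. Information Processing*, vol. 24, pp. 680–689, 2016.

[7] M. Yoshida, S. Mitsunari and T. Fujiwara, "A timed-release key management scheme for backward recovery," *ICISC 2005*.

[8] K. Chalkias and G. Stephanides, "Timed release cryptography from bilinear pairings using hash chains," *CMS 2006*.

[9] K. G. Paterson and E. A. Quaglia, "Time-specific encryption," IACR ePrint 2010/347.

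[10] D. R. Stinson, "Decomposition constructions for secret-sharing schemes," *IEEE Trans. Inf. Theory*, vol. 40, 1994.

[11] M. O. Rabin, "Efficient dispersal of information for security, load balancing, and fault tolerance," *J. ACM*, vol. 36, 1989.

[12] H. Krawczyk, "Secret sharing made short," *CRYPTO 1993*.

[13] E. Cohen, E. Halperin, H. Kaplan and U. Zwick, "Reachability and distance queries via 2-hop labels," *SIAM J. Comput.*, vol. 32, 2003.

[14] Y. Sadeh, H. Kaplan and U. Zwick, "Search trees on trees via LP," arXiv:2501.17563.

[15] D. Chistikov, Sz. Iván, A. Lubiw and J. Shallit, "Fractional coverings, greedy coverings, and rectifier networks," *STACS 2017*, arXiv:1509.07588.

[16] B. Varn, "Optimal variable length codes (arbitrary symbol cost and equal code word probability)," *Information and Control*, vol. 19, 1971.

[17] Zs. Tuza, "Inequalities for two set systems with prescribed intersections," *Graphs and Combinatorics*, vol. 3, 1987.

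[18] P. Morillo, C. Padró, G. Sáez and J. L. Villar, "Weighted threshold secret sharing schemes," *Inf. Process. Lett.*, vol. 70, 1999.

[19] P. Frankl, "An extremal problem for two families of sets," *European J. Combin.*, vol. 3, 1982.
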